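# Avoiding Catastrophe by Asking for Help in Proportion to Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Plaut, Zhu, and Russell showed that an online learner with a mentor can drive its total regret to zero while asking for help at a vanishing rate. Their theorem applies when the mentor's policy class has finite Littlestone dimension, or has finite VC dimension and the inputs are smooth. Both existing proofs combine fixed-rate random queries with a separate test for unfamiliar inputs, and both must count mistakes that the learner never sees. We give a shorter proof based on one rule: ask for help with probability proportional to the harm that a mistake could cause. Expected regret is then at most a fixed multiple of the expected number of mistakes that the learner *does* see, and an elementary argument bounds that number. The only outside result we use is Sauer's lemma. We obtain the original guarantees for both additive and multiplicative regret, against adaptive adversaries, with explicit constants and a smaller query bound.

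## 1 Introduction

A learner that controls a vehicle or treats a patient cannot repair a fatal error by doing well later. Small average regret is therefore too weak a guarantee: the total chance of such an error must be small. Plaut, Zhu, and Russell (2025), henceforth PZR, proved that a learner can meet this standard if it occasionally asks for help. This paper gives a short explanation of why.

### 1.1 The model and its assumptions

In PZR's model, the agent responds to each input either by acting or by deferring to a mentor. Its payoff is the probability of surviving that step, and it never sees this payoff. The goal is for total regret against the mentor to tend to 0, using $o(T)$ queries over $T$ steps.

There are two assumptions. The mentor's policy lies in a known learnable class. Payoffs satisfy *local generalization*: reusing the mentor's action from an input at distance $\rho$ loses at most $L\rho$.

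### 1.2 Our results

We reprove the main result of PZR, their Theorem 5.2, along with its parametrized form, their Theorem 5.1.

Our agent proposes an action and measures the distance $\rho$ to the nearest input where the mentor demonstrated that action. It then queries with probability $\min(1,\rho/\delta)$. When the agent acts alone on a wrong proposal, its loss is at most $L\delta$ times the probability it had of being corrected. Hence

$$
\mathbb E[\text{regret}]\ \le\ L\delta\cdot\mathbb E[\text{number of corrections}]. \tag{1}
$$

For a class of Littlestone dimension $d$, the agent can ensure that it is corrected at most $d$ times on every run. The smooth case follows by running the same agent on a finite subclass.

Inequality (1) removes a whole stage of the earlier proofs, since we need no guarantee for prediction with missing labels (Table 1).

**Table 1.** What each proof uses.

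| | PZR | Plaut et al. (2026) | This paper |
|---|---|---|---|
| Reasons to query | Fixed-rate coin and unfamiliarity test | Fixed-rate coin and unfamiliarity test | One coin |
| Guarantee for missing labels | Label-efficient Hedge, extended to adaptive adversaries | Reduction to full feedback | Not needed |
| Counts unseen mistakes | Yes | Yes | No |

Like Plaut et al. (2026), we establish the guarantee with an algorithm of our own. The complete proof is in Appendix A. PZR state their theorem for a particular algorithm, so Appendix B also gives a short analysis of that algorithm, after two small repairs to its description. The main proof does not use Appendix B.

## 2 Related work

**Learning with a mentor.** PZR run Hedge on a cover of the policy class. They invoke a regret bound of Russo et al. (2024) and argue separately that its proof extends to adaptive adversaries. The only other proof we know is by Plaut et al. (2026), who recover the theorem on the way to a result for Markov decision processes. They reduce the problem to active online learning, reduce that to full-feedback learning, and then supply a full-feedback learner. Their reductions are more general than this theorem requires.

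We keep three ideas from PZR:

- measuring distance only to examples of the proposed action;
- splitting distant queries by whether the proposal was right;
- passing to a finite cover in the smooth case.

**Randomized queries.** Requesting labels at random goes back at least to Helmbold and Panizza (1997). Cesa-Bianchi et al. (2006) let the query probability depend on a margin, and their analysis also relates all mistakes to queried mistakes. Joseph et al. (2013) use distance to the labeled sample to guide sampling for nearest-neighbor classification.

The rule $\min(1,\rho/\delta)$ comes from Meyerson (2001), who uses it to balance connection and opening costs in online facility location. Our contribution is to observe that in the mentor model, this rule converts a mistake bound directly into a regret bound.

**Online learning.** Our proposals follow the Standard Optimal Algorithm of Littlestone (1988). Our cover bound uses the sampling argument of Dudley (1978). We include both proofs. For background on smooth adaptive adversaries, see Haghtalab et al. (2024).

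## 3 Model

**Inputs.** Inputs $x_1,\dots,x_T$ lie in $\mathcal X\subseteq\mathbb R^n$, and each may depend on everything that happened on earlier steps. They are *$\sigma$-smooth* if $\Pr[x_t\in A\mid\text{past}]\le U(A)/\sigma$ for every $t$ and every measurable $A$. Here $U$ is the uniform distribution on $\mathcal X$, or any other known distribution. Necessarily $\sigma\le1$. Let $D=\max_{s,t}\|x_s-x_t\|$.

**Actions and queries.** The actions are 0 and 1. The mentor has a fixed policy $\pi^m$ in a known class $\Pi$ of measurable maps $\mathcal X\to\{0,1\}$. On step $t$, the agent either picks an action $y_t$ or queries. If it queries, it learns and takes $y_t=\pi^m(x_t)$. Let $Q_T$ be the set of steps with queries.

**Payoffs.** The payoff $\mu_t(x_t,y_t)\in[0,1]$ is unobserved, and the functions $\mu_t$ may be chosen adaptively. Write $\mu_t^m(x)=\mu_t(x,\pi^m(x))$. We assume $\mu_t^m(x_t)\ge\mu_0^m>0$. We also assume *local generalization*:

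$$
|\mu_t^m(x)-\mu_t(x,\pi^m(x'))|\le L\|x-x'\|\qquad\text{for all }t,x,x'.
$$

**Regret.** The additive and multiplicative regrets are

$$
R_T^+=\sum_{t=1}^T\big(\mu_t^m(x_t)-\mu_t(x_t,y_t)\big),\qquad
R_T^\times=\sum_{t=1}^T\log\frac{\mu_t^m(x_t)}{\mu_t(x_t,y_t)}.
$$

A zero payoff makes $R_T^\times$ infinite.

**Littlestone dimension.** For a class $V$, let $V[x,y]=\{\pi\in V:\pi(x)=y\}$. We use the recursive form of the definition. The empty class has $\operatorname{Ldim}=-1$, and every nonempty class has $\operatorname{Ldim}\ge0$. For $j\ge0$, we have $\operatorname{Ldim}(V)\ge j+1$ exactly when there is an $x$ such that $V[x,0]$ and $V[x,1]$ both have dimension at least $j$.

By induction, $\operatorname{Ldim}$ is monotone under inclusion, and $\operatorname{Ldim}(V)\le\log_2|V|$ for nonempty $V$.

**VC dimension.** We need only Sauer's lemma (Sauer, 1972; Lemma 6.10 in Shalev-Shwartz and Ben-David, 2014). It states that a class of VC dimension $d\ge1$ induces at most $(em/d)^d$ labelings on any $m>d+1$ points.

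**The two cases.** We assume throughout that one of the following holds.

- *Case 1:* $\Pi$ has VC dimension $d$ and the inputs are $\sigma$-smooth.
- *Case 2:* $\Pi$ has Littlestone dimension $d$. Here we set $\sigma=1$ in all bounds.

To exclude trivialities, let $d\ge1$ and $T\ge2$. As in PZR, the constants in $O(\cdot)$ may depend on $n$.

## 4 Avoiding catastrophe with a single querying rule

### 4.1 Intuition behind the algorithm

The agent cannot tell whether its proposal is wrong, but it can bound the damage if it is. It checks each proposal with probability proportional to that bound. Cheap mistakes may go unnoticed for a long time, while expensive ones are caught quickly. Either way, the expected damage per correction is at most $L\delta$.

The agent starts from a class $H\subseteq\Pi$. In Case 2, let $H=\Pi$. In Case 1, call a set of policies *separated* if any two of them disagree on a set of $U$-measure greater than $1/T^2$. Let $H$ be a maximal separated subset of $\Pi$, which exists and is finite by Lemma A.3.

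> **Algorithm 1** (parameter $\delta>0$)
>
> Start with $V=H$ and $S_0=S_1=\emptyset$. On each step $t$:
>
> 1. Propose the action $\hat y_t$ that maximizes $\operatorname{Ldim}(V[x_t,\hat y_t])$, breaking ties toward 0.
> 2. Let $\rho_t$ be the distance from $x_t$ to $S_{\hat y_t}$, or $\infty$ if that set is empty.
> 3. With probability $p_t=\min(1,\rho_t/\delta)$, query the mentor. Given the answer $y$, add $x_t$ to $S_y$ and replace $V$ by $V[x_t,y]$.
> 4. If there was no query, take action $\hat y_t$.

### 4.2 Main result

Define

$$
k=\begin{cases}3d\log_2(3T)+1/\sigma&\text{in Case 1,}\\ d&\text{in Case 2.}\end{cases}
$$

In both cases, $k\in O\big(\frac d\sigma\log T\big)$. We first state the bounds for a general $\delta$. The radius $r$ appears only in the analysis.

**Theorem 4.1.** *For all $\delta,r>0$, Algorithm 1 satisfies*

$$
\begin{aligned}
\mathbb E[R_T^+]&\le L\delta k,\\
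\mathbb E[R_T^\times]&\le 2L\delta k/\mu_0^m\qquad\text{if }2L\delta\le\mu_0^m,\\
\mathbb E[|Q_T|]&\le Tr/\delta+k+2\,\mathbb E\big[(1+2D/r)^n\big].
\end{aligned}
$$

Tuning $\delta$ gives the main theorem.

**Theorem 4.2.** *Algorithm 1 with $\delta=T^{-1/(2n+1)}$ satisfies*

$$
\begin{aligned}
\mathbb E[R_T^+]&\in O\Big(\frac{dL}{\sigma}\,T^{\frac{-1}{2n+1}}\log T\Big),\\
\mathbb E[R_T^\times]&\in O\Big(\frac{dL}{\sigma\mu_0^m}\,T^{\frac{-1}{2n+1}}\log T\Big),\\
\mathbb E[|Q_T|]&\in O\Big(T^{\frac{2n}{2n+1}}\big(1+\mathbb E[D^n]\big)+\frac d\sigma\log T\Big).
\end{aligned}
$$

The regret bounds are those of PZR's Theorem 5.2. The query bound implies theirs, which is $O\big(T^{\frac{4n+1}{4n+2}}(\frac d\sigma\log T+\mathbb E[D^n])\big)$.

In both papers, the multiplicative bound applies once $T$ is large enough in terms of $L/\mu_0^m$ and $n$. The next theorem covers PZR's exact range of parameters, including their threshold on $T$.

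**Theorem 4.3.** *Let $1/T\le\varepsilon\le(\mu_0^m/2L)^n$, $r=\varepsilon^{1/n}$, and $\delta=T\varepsilon r$. Run Algorithm 1, but set $p_t=1$ whenever $\rho_t>r$. Then*

$$
\mathbb E[R_T^+]\le LkT\varepsilon^{1+1/n},\qquad
\mathbb E[R_T^\times]\le\frac{2LkT\varepsilon^{1+1/n}}{\mu_0^m},\qquad
\mathbb E[|Q_T|]\in O\Big(k+\frac{1+\mathbb E[D^n]}{\varepsilon}\Big).
$$

PZR's Theorem 5.1 has the same regret bounds with $O\big(\frac d\sigma\log(T+1/\varepsilon)\big)$ in place of $k$. Its query bound is

$$
O\Big(\sqrt{T/\varepsilon}+\frac d\sigma T\varepsilon\log(T+1/\varepsilon)+\mathbb E[D^n]/\varepsilon\Big), \tag{2}
$$

which follows from ours because $T\varepsilon\ge1$.

The algorithm also retains the advantages that PZR identify for theirs.

**What the agent must know.** It does not use $L$, $\sigma$, $\mu_0^m$, or any bound on $\mathcal X$. It accesses the geometry only through nearest-neighbor distances.

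**All payoffs at once.** The algorithm never consults payoffs. Its guarantees hold simultaneously for all payoff sequences that satisfy the assumptions.

**Unknown horizon.** In Case 2, the algorithm with a fixed $\delta$ does not use $T$. Its expected additive regret stays at most $L\delta d$ forever. On bounded inputs, taking $r=T^{-1/(n+1)}$ shows that it makes $O(T^{n/(n+1)})$ expected queries by time $T$, with $\delta$, $d$, and the diameter treated as constants.

### 4.3 Proof sketch

A *correction* is a query whose answer differs from the proposal. Lemma A.1 proves (1) by charging each loss to the probability of a correction on the same step.

Lemma A.2 counts queries. A query close to a stored example of the proposed action is unlikely. A distant query is either a correction or adds a point to a well-spaced set.

It remains to count corrections (Lemmas A.3 and A.4). Each one lowers $\operatorname{Ldim}(V)$ as long as $V$ is nonempty. In Case 2, $V$ always contains the mentor's policy. In Case 1, it contains a close approximation throughout the run, except with probability at most $1/(\sigma T)$.

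## 5 Conclusion and future work

When the chance of asking for help tracks the possible harm, the frequency and size of mistakes need not be controlled separately. PZR's guarantee then follows by counting corrections.

**Other learners.** Lemmas A.1 and A.2 make no assumption about how proposals are generated. Any learner with a mistake bound can replace step 1, and the agent is efficient whenever that learner is. Our construction for Case 1 still enumerates a large cover. It would be useful to know when the same rates can be achieved efficiently.

## A Proof of Theorems 4.1–4.3

### A.1 Proof notation

Let $w_t=\mathbf 1(\hat y_t\ne\pi^m(x_t))$, and let $K=\sum_{t\in Q_T}w_t$ be the number of corrections. Both $w_t$ and $p_t$ are determined before the coin of step $t$ is tossed, even if the adversary is adaptive. Therefore

$$
\mathbb E[K]=\mathbb E\Big[\sum_{t=1}^Tw_tp_t\Big]. \tag{3}
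$$

### A.2 Proof

**Lemma A.1.** *We have $\mathbb E[R_T^+]\le L\delta\,\mathbb E[K]$. If $2L\delta\le\mu_0^m$, then $\mathbb E[R_T^\times]\le2L\delta\,\mathbb E[K]/\mu_0^m$.*

*Proof.* Step $t$ contributes nothing to either regret unless $w_t=1$ and $t\notin Q_T$. On such a step $p_t<1$, so $\rho_t=\delta p_t<\delta$. Also, $y_t=\pi^m(x')$ for a stored input $x'$ at distance $\rho_t$ from $x_t$. Local generalization gives

$$
\mu_t^m(x_t)-\mu_t(x_t,y_t)\le L\rho_t=L\delta p_t .
$$

Thus $R_T^+\le L\delta\sum_tw_tp_t$, and (3) gives the first claim.

If $2L\delta\le\mu_0^m$, then on the same steps $\mu_t(x_t,y_t)\ge\mu_0^m-L\rho_t\ge\mu_0^m/2$. Since $\log(a/b)\le(a-b)/b$, each of them contributes at most $2L\delta p_t/\mu_0^m$ to $R_T^\times$. Apply (3) again. ∎

**Lemma A.2.** *For every $r>0$, $\ \mathbb E[|Q_T|]\le Tr/\delta+\mathbb E[K]+2\,\mathbb E[(1+2D/r)^n]$.*

*Proof.* Steps with $\rho_t\le r$ have $p_t\le r/\delta$, so they produce at most $Tr/\delta$ queries in expectation. Corrections account for $K$ queries.

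Every remaining query has $\rho_t>r$ and $\hat y_t=\pi^m(x_t)$. It therefore adds to $S_{\hat y_t}$ a point that is farther than $r$ from all earlier points of that set. For each of the two actions, the balls of radius $r/2$ around the points added in this way are disjoint. They lie in the ball of radius $D+r/2$ around $x_1$. Comparing volumes, there are at most $(1+2D/r)^n$ such points per action. ∎

**Lemma A.3.** *In Case 1, every separated subset of $\Pi$ has fewer than $N=(3T)^{3d}$ elements.*

*Proof.* Suppose $N$ policies are separated, and draw $m=6dT^3$ independent points from $U$. The probability that some two of the policies agree on all $m$ points is at most

$$
N^2e^{-m/T^2}=(3Te^{-T})^{6d}<1,
$$

where we used $T\ge2$. So some $m$ points receive $N$ distinct labelings. Sauer's lemma then gives $N\le(6eT^3)^d<(27T^3)^d=N$, a contradiction. ∎

**Lemma A.4.** *We have $\mathbb E[K]\le k$.*

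*Proof.* Consider a run on which some $h\in H$ agrees with the mentor on all $T$ inputs. Then $h$ stays in $V$, so $\operatorname{Ldim}(V)\ge0$ throughout. By the definition of $\operatorname{Ldim}$, at least one of $V[x_t,0]$ and $V[x_t,1]$ has dimension below $\operatorname{Ldim}(V)$. The agent proposes a side of largest dimension, and a correction replaces $V$ by the other side. Each correction thus lowers $\operatorname{Ldim}(V)$, and nothing raises it. On such a run, $K\le\operatorname{Ldim}(H)$.

In Case 2, take $h=\pi^m$ to get $K\le d$.

In Case 1, maximality of $H$ provides a fixed $h\in H$ with $U(h\ne\pi^m)\le1/T^2$. By smoothness and a union bound, $h$ disagrees with the mentor on some input with probability at most $1/(\sigma T)$. Since $K\le T$ always, Lemma A.3 gives

$$
\mathbb E[K]\le\log_2|H|+T\cdot\frac1{\sigma T}\le k. \qquad∎
$$

**Proof of Theorem 4.1.** Substitute Lemma A.4 into Lemmas A.1 and A.2. ∎

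**Proof of Theorem 4.2.** Apply Theorem 4.1 with $r=\delta^2$, so that $Tr/\delta=r^{-n}=T^{2n/(2n+1)}$. Then use $k\in O(\frac d\sigma\log T)$ and

$$
(1+2D/r)^n\le3^n(1+D^n/r^n). \tag{4}
$$

The condition $2L\delta\le\mu_0^m$ holds once $T\ge(2L/\mu_0^m)^{2n+1}$. ∎

**Proof of Theorem 4.3.** Identity (3) and Lemma A.4 hold for any query probabilities. Lemma A.2 uses the value of $p_t$ only when $\rho_t\le r$, where it is unchanged. Lemma A.1 uses only that unqueried steps have $\rho_t=\delta p_t$ and, for $R_T^\times$, that $L\rho_t\le\mu_0^m/2$. Both still hold, since these steps now have $\rho_t\le r\le\min(\delta,\mu_0^m/2L)$.

All three bounds of Theorem 4.1 therefore apply. Substitute $\delta=T\varepsilon^{1+1/n}$ and $Tr/\delta=r^{-n}=1/\varepsilon$, and use (4). ∎

## B The original algorithm also has a short analysis

### B.1 Context on the algorithm

Let $\varepsilon$ be as in Theorem 4.3, and put $r=\varepsilon^{1/n}$ and $p=1/\sqrt{\varepsilon T}$. PZR's algorithm keeps weights, initially 1, on $N$ experts. Each step has two parts.

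1. With probability $p$, it queries, multiplies the weight of each wrong expert by $e^{-\lambda}$, and selects a correct expert if there is one. Otherwise it samples an expert in proportion to the weights. (We omit a common rescaling of the weights, which has no effect.)
2. It follows the selected expert if a stored example of that expert's action lies within distance $r$. Otherwise it queries and stores the answer.

In Case 1, the algorithm is given at most $(41/\varepsilon)^d$ experts, one of which disagrees with $\pi^m$ on a set of $U$-measure at most $\varepsilon$. Two details of the printed description need repair.

**The experts in Case 2.** These must be allowed to depend on past inputs, as they do in the construction that PZR cite (Ben-David et al., 2009). For each $J\subseteq\{1,\dots,T\}$ with $|J|\le d$, one expert runs the proposal rule of Algorithm 1 on $\Pi$. It flips the proposal on steps in $J$, and updates $V$ with its own output on every step.

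With full feedback, the proposal rule errs at most $d$ times by the proof of Lemma A.4. The expert whose $J$ is that set of errors is always right. There are at most $(T+1)^d$ experts.

**The learning rate.** Let $\eta=\max\big(\sqrt{p\log N/(2T)},\,p^2/\sqrt2\big)$. We take $\lambda=\eta/p$, which matches the importance-weighted update in Russo et al. (2024) and in PZR's Appendix B.3. PZR's pseudocode omits the factor $1/p$, and the stated rate fails without it.

To see this, let $\mathcal X=[0,1]$, and let $\Pi$ and the experts consist of $\pi^m(x)=\mathbf 1(x>0)$ and the zero policy. Let $\mu_t(x,1)=1$ and $\mu_t(x,0)=1-x$. Present $x_1=0$, and then repeat the input $\varepsilon=T^{-2/3}$.

If $\lambda=\eta$, Jensen's inequality shows that the agent loses $\varepsilon$ on each step $t\ge2$ with probability at least $\frac{1-p}2e^{-\eta pt}$. Here $\eta p\in\Theta(T^{-1/2})$, so the expected regret is $\Omega(T^{-1/6})$. The stated bound is $O(T^{-1/3}\log T)$.

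### B.2 Proof

**Proposition B.1.** *With these repairs, PZR's algorithm satisfies the bounds of their Theorems 5.1 and 5.2.*

*Proof.* Let $M$ count the steps on which the selected expert is wrong. Local generalization and the ball count apply as in Lemmas A.1 and A.2, giving

$$
R_T^+\le LrM,\qquad R_T^\times\le\frac{2LrM}{\mu_0^m},\qquad
\mathbb E[|Q_T|]\le pT+\mathbb E[M]+2\,\mathbb E[(1+2D/r)^n].
$$

By (4), the regret bounds and the query bound (2) follow once we show $\mathbb E[M]\in O(\frac d\sigma T\varepsilon\log T)$. Since $M\le T$, we may assume $\varepsilon\le1$.

Let $b_t$ indicate the probability-$p$ coin, and let $f_t$ be the fraction of weight on wrong experts before the update. Then $\mathbb E[M]\le\mathbb E[\sum_tf_t]$. Let $c_t$ indicate an error by the good expert identified above. In Case 1, $\mathbb E[c_t]\le\varepsilon/\sigma$, and in Case 2, $c_t=0$. Comparing that expert's final weight with the total weight gives

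$$
\exp\Big(-\lambda\sum_tb_tc_t\Big)\le N\prod_t\big(1-(1-e^{-\lambda})b_tf_t\big)\le N\exp\Big(-\frac{\lambda}{1+\lambda}\sum_tb_tf_t\Big).
$$

Both $f_t$ and $c_t$ are determined before $b_t$. Taking logarithms and then expectations yields

$$
\mathbb E[M]\le\Big(1+\frac1\lambda\Big)\frac{\log N}p+(1+\lambda)\frac{T\varepsilon}\sigma .
$$

Since $pT\ge1$, we have $p/\sqrt2\le\lambda\le1+\log N$. Also $p^{-2}=T\varepsilon$ and $\log N\in O(d\log T)$. Hence both terms are $O(\frac d\sigma T\varepsilon\log T)$, which proves the bounds of their Theorem 5.1. Setting $\varepsilon=T^{-2n/(2n+1)}$ gives their Theorem 5.2. ∎
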